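# A short proof of the hardness of learning loops, monoids, and semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Chang's theorem on learning Cayley tables with a subquadratic number of queries. For every randomized $o(n^2)$-query algorithm, there are Abelian loops of arbitrarily large order $n$ on which the expected fraction of correctly recovered entries is $o(1)$, even with inversion queries. The same holds for both tables of a commutative semiring with aperiodic addition, and for commutative aperiodic monoids, at every large order $n$. All three results follow from one elementary lemma about guessing a random array.

*Keywords:* Query complexity; Loop; Monoid; Semiring

## 1. Introduction

Zumbrägel et al. [9] ask how many products must be requested from an oracle to determine a hidden operation on an $n$-element set. They show that $n$ queries suffice for Abelian groups and that $n+(\log_2 n)^2$ suffice for rings. Balister et al. [1] show that $(1+o(1))n$ queries suffice for all groups. Chang [2] proves that the situation changes completely without associativity or without inverses. For Abelian loops, commutative aperiodic monoids, and commutative semirings with aperiodic addition, a randomized $o(n^2)$-query algorithm recovers, in the worst case, only an expected $o(1)$ fraction of a Cayley table.

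The present paper proves Chang's theorem in the form announced in the abstract and introduction of [2]. The only random object in the proof is a symmetric array $f$ with independent uniform entries in $\mathbb Z_m$. We place $f$ in an algebraic structure so that each query involves at most one of its entries. An entry that is not read can then only be guessed. Two choices keep the algebra short.

- For loops, we add $f$ to the second coordinate of the product in $\mathbb Z_h\times\mathbb Z_m$. One formula for division verifies the loop axioms and also shows that an inversion query involves at most one entry of $f$.
- For semirings, we use a *single* operation as both addition and multiplication, except where an identity or the zero intervenes. Its squares and triple products all equal one element $\infty$. Every nontrivial instance of associativity or distributivity therefore reads $\infty=\infty$, and one estimate covers both tables.

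The bounds are explicit. For commutative aperiodic monoids of order $n\ge 7$, the fraction recoverable with $q$ queries is at most $2q/n^2+7/\sqrt n$. For $q\le\binom n2$, this is optimal up to the last term.

The ingredients have precedents. The plan of building hard loops as crossed products of Abelian groups is Chang's [2]. Our loops form the classical special case of central extensions; see Daly and Vojtěchovský [3, Eq. (2.2)]. Making an arbitrary array associative by collapsing all triple products is the construction of Kleitman et al. [6]; see also [4, Definition 3.1]. Our lemma is an instance of the principle of deferred decisions [7], and we pass from random to worst-case inputs by averaging, as in Yao [8]. For *exact* recovery of quasigroups, a bound of $(1-o(1))n^2$ queries follows from the work of Ghandehari et al. [5] on critical sets. No result from these works is assumed below. We know of no later proof of Chang's theorem. We had access only to Sections 1 and 2 of [2], so we claim no priority for individual steps that may also occur in its later sections.

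Section 2 fixes the model and proves the lemma. Section 3 treats loops, and Section 4 treats semirings and monoids.

## 2. Preliminaries

**Definition 1.** An *Abelian loop* is a set with a commutative operation and an identity $e$ in which every equation $x\cdot y=z$ has a unique solution $y$. For $z=e$, this solution is the *inverse* $x^{-1}$.

**Definition 2.** A *monoid* is a set with an associative operation and an identity. It is *aperiodic* if every element $x$ satisfies $x^k=x^{k+1}$ for some $k\ge1$. A *commutative semiring* $(R,+,\cdot)$ consists of commutative monoids $(R,+)$ and $(R,\cdot)$, with identities $0$ and $1$, such that $0\cdot x=0$ and $x\cdot(y+z)=x\cdot y+x\cdot z$ for all $x,y,z\in R$.

An algorithm is given the groundset and makes adaptive queries. A query asks for $x\cdot y$, for $x^{-1}$ in the case of loops, or for $x+y$ in the case of semirings. A *$q$-query* algorithm makes at most $q$ queries, where $q$ may depend on the order $n$ of the structure. Its computation is otherwise unrestricted. For each operation it outputs an arbitrary $n\times n$ table, and the *fraction recovered* is the number of correct cells divided by $n^2$.

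We write $\mathbb Z_m$ for the additive group of integers modulo $m$.

**Lemma 3.** *Let $P$ be a finite set. Suppose that each $f\colon P\to\mathbb Z_m$ determines an oracle and an $n\times n$ table $T_f$, with the following properties.*

(i) *Each possible query either has an answer independent of $f$, or is assigned one index $p\in P$ such that its answer is a function of $f(p)$ alone. In the latter case we say that it* reads *$p$.*

(ii) *All but at most $s$ cells are partitioned into sets $C_p$, $p\in P$, each of size at most $w$. The entry of $T_f$ in each cell of $C_p$ is an injective function of $f(p)$ alone.*

*The assignment in* (i) *and the partition in* (ii) *do not depend on $f$. Then, for uniformly random $f$, every randomized $q$-query algorithm recovers an expected fraction of $T_f$ that is at most*
$$\frac{s+wq}{n^2}+\frac1m .$$

*Proof.* Let $E_p$ be the event that some query reads $p$. Each query reads at most one index, so $\sum_p\Pr[E_p]\le q$.

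Take a cell $c\in C_p$, and fix the algorithm's coins and all values of $f$ except $f(p)$. This leaves $m$ equally likely runs. By (i), they coincide until a query reads $p$. Hence either $E_p$ occurs in all of them, or it occurs in none and they all output the same table. In the second case, (ii) shows that $c$ is correct in at most one run. Averaging over what was fixed gives
$$\Pr[c\text{ is correct}]\le \Pr[E_p]+\frac1m .$$
Summing over the cells, the expected number of correct ones is at most $s+wq+n^2/m$. $\square$

## 3. Hardness of learning Abelian loops

**Theorem 4.** *Let $h,m\ge1$. For every randomized $q$-query algorithm with multiplication and inversion queries, there is an Abelian loop of order $hm$ on which the expected fraction recovered is at most*
$$\frac2h+\frac{2q}{h^2}+\frac1m .$$

*Proof.* Let $P$ be the set of unordered pairs $\{a,b\}$ of nonzero elements of $\mathbb Z_h$, where $a=b$ is allowed. Given $f\colon P\to\mathbb Z_m$, write $f(a,b)=f(\{a,b\})$, and put $f(a,b)=0$ if $a=0$ or $b=0$. On $G=\mathbb Z_h\times\mathbb Z_m$, define
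$$(a,u)\cdot(b,v)=\bigl(a+b,\ u+v+f(a,b)\bigr). \tag{1}$$
This operation is commutative and has identity $(0,0)$. The equation $(a,u)\cdot y=(c,t)$ has the unique solution
$$y=\bigl(c-a,\ t-u-f(a,c-a)\bigr). \tag{2}$$
So $(G,\cdot)$ is an Abelian loop, and $(a,u)^{-1}=(-a,\,-u-f(a,-a))$.

By these formulas, a multiplication query reads at most the index $\{a,b\}$, and an inversion query reads at most the index $\{a,-a\}$. For $p\in P$, let $C_p$ consist of the cells $((a,u),(b,v))$ with $\{a,b\}=p$. There are at most $w=2m^2$ of them, and by (1) each entry is an injective function of $f(p)$. The remaining cells have $a=0$ or $b=0$, so they number at most $s=2hm^2$.

Lemma 3 with $n=hm$ now gives the stated bound on average over $f$, and hence for some $f$. $\square$

**Corollary 5.** *Fix a randomized $o(n^2)$-query algorithm with multiplication and inversion queries. For every large $N$, there is an Abelian loop of order between $N$ and $N+N^{1/3}$ on which the expected fraction recovered is $o(1)$ as $N\to\infty$.*

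*Proof.* Let $q(n)$ be the query bound, and put $\delta=1/N+\sup_{n\ge N}q(n)/n^2$. Then $\delta\to0$. Take $m=\lceil\delta^{-1/3}\rceil$ and $h=\lceil N/m\rceil$, so that $N\le hm\le N+m-1\le N+N^{1/3}$. Since $1/h\le m\delta$ and $q(hm)/h^2\le m^2\delta$, the bound in Theorem 4 is at most $2m\delta+2m^2\delta+1/m=O(\delta^{1/3})$. $\square$

## 4. Hardness of learning commutative semirings and monoids

Let $n\ge7$ and $m=\lfloor\sqrt n\rfloor$. Let $R$ be the disjoint union of three symbols $0,1,\infty$, a copy $B$ of $\mathbb Z_m$, and a set $A$ of size $n-m-3$. Let $P$ be the set of two-element subsets of $A$. Given $f\colon P\to B$, define for $x,y\in R\setminus\{0\}$
$$x\circ y=\begin{cases}f(\{x,y\})&\text{if }\{x,y\}\in P,\\ \infty&\text{otherwise.}\end{cases}$$
The operation $\circ$ is commutative, and its values lie in $B\cup\{\infty\}$, which is disjoint from $A$. Hence, for all $x,y,z\in R\setminus\{0\}$,
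$$x\circ x=\infty\qquad\text{and}\qquad (x\circ y)\circ z=x\circ(y\circ z)=\infty. \tag{3}$$

Define addition and multiplication on $R$ as follows.

- The element $0$ is the additive identity, and $x+y=x\circ y$ for $x,y\ne0$.
- The element $0$ is multiplicatively absorbing, $1$ is the multiplicative identity, and $x\cdot y=x\circ y$ for $x,y\notin\{0,1\}$.

Denote the resulting structure by $R_f$.

**Lemma 6.** *For every $f$, the structure $R_f$ is a commutative semiring whose additive monoid is aperiodic.*

*Proof.* By (3), both $R\setminus\{0\}$ and $R\setminus\{0,1\}$ are commutative semigroups under $\circ$. Addition arises from the first by adjoining an identity. Multiplication arises from the second by adjoining an identity and an absorbing element. So both are commutative monoids. Also $x+x=x+x+x$ for every $x$, by (3), so addition is aperiodic.

The law $x\cdot(y+z)=x\cdot y+x\cdot z$ is immediate if $x\in\{0,1\}$, $y=0$ or $z=0$. Otherwise, its left side is $x\circ(y\circ z)=\infty$. Its right side is $x\circ x=\infty$ if $y=z=1$. If instead, say, $y\ne1$, then it is $(x\circ y)\circ(x\cdot z)=\infty$. $\square$

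**Theorem 7.** *Let $n\ge7$. For every randomized $q$-query algorithm with addition and multiplication queries, there is a commutative semiring of order $n$ with aperiodic addition on which the expected fractions $\alpha$ and $\beta$ recovered of the addition and multiplication tables satisfy*
$$\frac{\alpha+\beta}{2}\le\frac{2q}{n^2}+\frac7{\sqrt n}.$$
*In particular, if $q=o(n^2)$, then both $\alpha$ and $\beta$ are $o(1)$.*

*Proof.* In $R_f$, a query for $x+y$ or $x\cdot y$ returns $f(\{x,y\})$ if $\{x,y\}\in P$. Otherwise its answer is independent of $f$. Thus Lemma 3 applies to either table with $C_{\{x,y\}}=\{(x,y),(y,x)\}$ and $w=2$. Every remaining cell is diagonal or has a coordinate outside $A$, so we may take $s=n+2(m+3)n$. For uniformly random $f$, the expected fraction recovered of either table is therefore at most
$$\frac{2q}{n^2}+\frac{2m+7}{n}+\frac1m\le\frac{2q}{n^2}+\frac7{\sqrt n}, \tag{4}$$
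where we used $\sqrt n/2\le m\le\sqrt n$ and $n\ge7$. The mean of the two fractions obeys the same bound on average over $f$, and hence for some $f$. $\square$

**Corollary 8.** *Let $n\ge7$. For every randomized $q$-query algorithm, there is a commutative aperiodic monoid of order $n$ on which the expected fraction recovered is at most $2q/n^2+7/\sqrt n$. This is $o(1)$ if $q=o(n^2)$.*

*Proof.* Run the algorithm on the additive monoid of $R_f$, apply (4), and choose an $f$ on which it does no better than average. $\square$

For an integer $q\le\binom n2$, querying $q$ distinct two-element subsets reveals $2q$ cells of any commutative table. So the term $2q/n^2$ in Corollary 8 cannot be improved.
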